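# JCPC: A Sound and Complete Causal Discovery Algorithm under Orientation Unfaithfulness, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery can recover the skeleton of a causal graph under adjacency faithfulness alone. The conservative PC algorithm (CPC) and its revision RCPC then orient edges soundly. In this work, we show that RCPC is not complete and determine how many conditional independence tests completeness requires. We give an algorithm, junction-tree CPC (JCPC), that is sound and complete under the same assumptions. It orients an $n$-vertex skeleton of bounded degree and treewidth $w$ with $n2^{O(w)}$ tests, and we prove that this is optimal up to the constant in the exponent. In particular, every complete algorithm needs $2^{\Omega(n)}$ tests on graphs of maximum degree three, even if it is adaptive, randomized and given the skeleton. The lower bound is unconditional.

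## 1 INTRODUCTION

Constraint-based methods learn a directed acyclic graph (DAG) from conditional independence tests, and much work has sought to weaken the faithfulness assumption behind them [Spirtes and Zhang, 2014, Raskutti and Uhler, 2018, Teh et al., 2024, Jahn et al., 2026]. Ramsey et al. [2006] proved that CPC is sound under the causal Markov and adjacency faithfulness assumptions. Lee and Kocaoglu showed that CPC misses orientations, added two rules, and proved that the resulting algorithm RCPC is sound. Completeness can be obtained by exhaustive search over orderings [Raskutti and Uhler, 2018] or by SAT solving over all independence statements [Zhalama et al., 2017]. Both use exponentially many tests, whereas CPC and RCPC use polynomially many at bounded degree. We ask whether further rules could reach completeness at that lower cost.

Earlier lower bounds do not settle this question. Those of Zhang et al. [2024] and Franquesa Monés et al. [2026] are exponential in a clique size, which is constant at bounded degree. The NP-hardness theorem of Chickering et al. [2004] concerns running time rather than the number of tests. On the algorithmic side, the closest work is that of Ordyniak and Szeider [2013], who optimize a numerical score in linear time at bounded treewidth and degree. An independence oracle supplies no such score. Tree decompositions have also been used to localize tests under faithfulness [Xie et al., 2006] and for undirected models [Chechetka and Guestrin, 2007].

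### 1.1 RCPC ALGORITHM IS NOT COMPLETE

Let $a,b,c,a',b',c'$ be independent fair bits, and put
$$A=(a,a'),\quad B=(b,b'),\quad C=(c,c'),\quad D=(a',b',c',a\oplus b\oplus c).$$
This distribution is Markov and adjacency faithful to the DAG in which $A,B,C$ all point to $D$. Any two of $A,B,C$ are independent both marginally and given $D$. Hence CPC marks all three triples as unfaithful and orients nothing. Rules R5 and R6 of RCPC need an existing arrowhead, so they change nothing.

However, every orientation of this skeleton with $D\to A$ entails $A\perp\!\!\!\perp\{B,C\}\mid D$, which is false. By symmetry, all three arrows can be learned.

## 2 JCPC ALGORITHM

JCPC keeps the adjacency search of CPC, which returns the skeleton $S$, and replaces the orientation steps by the four steps below. We write $N(v)$ for the neighbors of $v$ in $S$. The remaining definitions are in Appendix A.

**J1:** Build a neighborhood tree of $S$, with bags $B_\tau$ and a home node $h(v)$ for each variable $v$. For $v\in B_\tau$, put $K(\tau,v)=N(v)$ if $\tau=h(v)$. Otherwise put $K(\tau,v)=B_\tau\cap B_{\tau'}$, where $\tau'$ is the next node on the path from $\tau$ to $h(v)$.

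**J2:** List the admissible orders of each bag. A linear order of $B_\tau$ is *admissible* if every $v\in B_\tau$, with predecessor set $U$ in that order, satisfies
$$v\perp\!\!\!\perp U\setminus K(\tau,v)\mid U\cap K(\tau,v).\tag{1}$$

**J3:** Say that orders of adjacent bags *match* if they agree on the intersection of the bags. Root the tree. Going upward, delete each order that has no remaining match at some child. Going downward, delete each order that has no remaining match at the parent.

**J4:** For each remaining order at $h(v)$, record the neighbors that precede $v$ as a possible parent set of $v$. Orient $u\to v$ if $u$ belongs to all these sets. Underline an unshielded triple $\langle u,v,u'\rangle$ if some, but not all, of these sets contain both $u$ and $u'$.

In the example of Section 1.1, we may use a single bag. An order ending in $A$, $B$ or $C$ violates (1), and every order ending in $D$ is admissible. Step J4 therefore finds all three arrows.

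**Theorem 2.1.** (Soundness and completeness of JCPC) Suppose that $p$ is Markov and adjacency faithful to a DAG whose skeleton has $n$ vertices, maximum degree $d$ and treewidth $w$. With a perfect independence oracle, JCPC returns the complete pattern of $p$, which represents the true DAG.

Let $\kappa=(2w+2)(d+1)$. After the adjacency search, JCPC takes time $n2^{O(\kappa\log\kappa)}$ and makes at most $n\kappa^22^\kappa$ tests. Each test concerns two variables given at most $\kappa-2$ others, and the list of tests depends only on the skeleton.

In the lower bounds, an algorithm may adaptively test $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ for arbitrary disjoint sets and may use unlimited computation.

**Theorem 2.2.** (Cost of completeness at degree three) There is $\varepsilon>0$ such that, for every large $n$, there are an integer $m\ge\varepsilon n$, an $n$-vertex graph $S$ of maximum degree three, and finite-valued distributions $p_s$, $s\in\{0,1\}^m$, each Markov and adjacency faithful to an acyclic orientation of $S$, with the following properties. Consider an algorithm that knows $S$ and the family $(p_s)$, and makes at most $Q$ tests on $p_s$.

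(i) For uniformly random $s$, the probability that it returns the complete pattern is at most $(Q+1)2^{-m}$, even if it is randomized. The same bound holds for returning any one acyclic orientation of $S$ to which $p_s$ is Markov.

(ii) If it is deterministic and sound and $Q<2^{m-1}$, then for more than half of all $s$ it misses at least $m$ arrows of the complete pattern.

**Corollary 2.3.** (Optimal number of tests) Fix $d\ge3$, and let $w\le n$ be sufficiently large. Over $n$-vertex skeletons of degree at most $d$ and treewidth at most $w$, the least worst-case number of tests of a deterministic complete algorithm that is given the skeleton is $n2^{\Theta(w)}$.

## 3 CONCLUSION

Under the assumptions of RCPC, soundness can be strengthened to completeness. At bounded degree this costs $n2^{\Theta(w)}$ tests once the skeleton is known, and $2^{\Theta(n)}$ tests in the worst case at degree three. Consequently, no collection of orientation rules, however computationally powerful, can make CPC or RCPC complete using only their tests.

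JCPC needs no positivity or parametric assumption. The hard distributions have large ranges and deterministic relations, both of which the assumptions of RCPC allow. We do not claim the lower bound for strictly positive distributions.

## References

A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. *NIPS*, 2007.

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

E. Jahn, V. Chandrasekaran, F. Eberhardt, and L. Schulman. Causal discovery with false positive error control. arXiv:2611.25376, 2026.

V. Kolesnikov and T. Schneider. Improved garbled circuit: Free XOR gates and applications. *ICALP*, 2008.

T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.

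S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

K. Lee and M. Kocaoglu. RCPC: A sound causal discovery algorithm under orientation unfaithfulness.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *JAIR*, 46, 2013.

J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7, 2018.

D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 42, 1996.

P. Spirtes and J. Zhang. A uniformly consistent estimator of causal effects under the k-triangle-faithfulness assumption. *Statistical Science*, 29, 2014.

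K. Z. Teh, K. Sadeghi, and T. Soo. Localised natural causal learning algorithms for weak consistency conditions. arXiv:2402.14775, 2024.

X. Xie, Z. Geng, and Q. Zhao. Decomposition of structural learning about directed acyclic graphs. *Artificial Intelligence*, 170, 2006.

M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.

Zhalama, J. Zhang, F. Eberhardt, and W. Mayer. SAT-based causal discovery under weaker assumptions. *UAI*, 2017.

J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

# Supplementary Material

## A LOCALIZING THE MARKOV CONDITION

We use the symmetry, decomposition, weak union and contraction properties of conditional independence. We also use the equivalence of the following forms of the Markov condition [Lauritzen et al., 1990]:

- In a given topological order, each variable is independent of its other predecessors given its parents.
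- Every d-separation is a conditional independence.

A set $\mathbf C$ d-separates $\mathbf A$ and $\mathbf B$ exactly when it separates them in the moral graph of the smallest ancestral set containing all three. The moral graph joins each vertex to its parents and joins those parents to each other.

**Definition A.1.** (Complete pattern) A distribution $p$ on $V$ is *adjacency faithful* to a DAG if adjacent variables are dependent given every set of other variables. Let $\mathcal G(p)$ be the set of DAGs to which $p$ is Markov and adjacency faithful. Since nonadjacent variables are d-separated by some set, these DAGs share a skeleton $S$. They are exactly the acyclic orientations of $S$ to which $p$ is Markov.

The *complete pattern* directs an edge of $S$ when all members of $\mathcal G(p)$ agree on its direction. It underlines an unshielded triple when they disagree on whether it is a collider. An algorithm is *complete* if it returns this pattern.

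This pattern represents every $G\in\mathcal G(p)$ in the sense of Ramsey et al. [2006]: its arrows occur in $G$, and every unshielded collider of $G$ is drawn or underlined. Any member of $\mathcal G(p)$ could be the true DAG, so no sound algorithm can orient another edge or resolve another triple.

**Definition A.2.** (Neighborhood tree) A *tree decomposition* of $S$ is a tree with a bag $B_\tau\subseteq V$ at each node, such that every edge lies in a bag and the nodes containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one, and the treewidth is the least possible width. A *neighborhood tree* is a tree decomposition in which every $v$ has a designated node $h(v)$ with $\{v\}\cup N(v)\subseteq B_{h(v)}$.

**Theorem A.1.** (Local test of the Markov condition) Suppose $p$ is Markov to some acyclic orientation of $S$, and fix a neighborhood tree. Let $G$ orient $S$ according to a linear order $\prec$ of $V$. Then $p$ is Markov to $G$ if and only if the restriction of $\prec$ to every bag is admissible.

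*Proof.* For a tree edge $\tau\tau'$, let $R_{\tau\tau'}$ be the set of vertices that occur only in bags on the side of $\tau$. The sets $R_{\tau\tau'}$, $B_\tau\cap B_{\tau'}$ and $R_{\tau'\tau}$ partition $V$. In any orientation of $S$, every moral edge lies in a home bag, so no moral edge joins $R_{\tau\tau'}$ to $R_{\tau'\tau}$.

*Necessity.* If $\tau=h(v)$, then (1) follows from the ordered Markov condition by decomposition. Otherwise, let $\tau'$ be the next node toward $h(v)$, and let $W=\{u:u\preceq v\}$, which is ancestral. In the moral graph of $G[W]$, the only neighbors of $v$ are its parents. They lie in $B_{h(v)}$ and hence outside $R_{\tau\tau'}$. Thus $(B_\tau\cap B_{\tau'}\cap W)\setminus\{v\}$ separates $v$ from $R_{\tau\tau'}\cap W$. Decomposition gives (1).

*Sufficiency.* Call $W\subseteq V$ *split* if, for every tree edge,
$$R_{\tau\tau'}\cap W\perp\!\!\!\perp R_{\tau'\tau}\cap W\mid B_\tau\cap B_{\tau'}\cap W.$$
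The set $V$ is split because $p$ is Markov to some orientation of $S$. Let $W$ be a split initial segment of $\prec$ with last element $v$, and let $W'=W\setminus\{v\}$. We show that $W'$ is split and that $v$ satisfies the ordered Markov condition. Downward induction on $|W|$ then completes the proof.

Root the tree at $h(v)$. For a node $\tau$ with parent $\tau'$, put
$$K_\tau=B_\tau\cap B_{\tau'}\cap W',\qquad R_\tau=R_{\tau\tau'}\cap W'.$$
At the root, put $K_\tau=N(v)\cap W'$ and $R_\tau=W'\setminus K_\tau$. In both cases let $E_\tau=(B_\tau\cap W')\setminus K_\tau$. If $\tau$ has children $\tau_1,\dots,\tau_r$, then $R_\tau$ is the disjoint union of $E_\tau,R_{\tau_1},\dots,R_{\tau_r}$, and $K_{\tau_i}\subseteq K_\tau\cup E_\tau$.

We prove, from the leaves upward, that every non-root node satisfies
$$R_\tau\perp\!\!\!\perp W\setminus(R_\tau\cup K_\tau)\mid K_\tau.\tag{2}$$
If $v\notin B_\tau$, this is the split property of $W$.

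If $v\in B_\tau$, admissibility gives $v\perp\!\!\!\perp E_\tau\mid K_\tau$. By (2) for the children, weak union and decomposition,
$$v\perp\!\!\!\perp R_{\tau_i}\mid K_\tau\cup E_\tau\cup R_{\tau_1}\cup\dots\cup R_{\tau_{i-1}}\qquad(1\le i\le r).$$
Repeated contraction yields
$$v\perp\!\!\!\perp R_\tau\mid K_\tau.\tag{3}$$
Since $v$ also lies in the parent bag, the split property reads
$$R_\tau\perp\!\!\!\perp W'\setminus(R_\tau\cup K_\tau)\mid K_\tau\cup\{v\}.$$
Contraction with (3) proves (2).

Deleting $v$ from (2) shows that $W'$ is split. The derivation of (3) also applies at the root, where (3) is the ordered Markov condition for $v$. □

## B PROOF OF THEOREM 2.1

*Proof.* The adjacency search returns the true skeleton under our assumptions [Ramsey et al., 2006, Theorem 1]. A tree decomposition of width at most $2w+1$ can be found in time $n2^{O(w)}$ [Korhonen, 2021]. After merging adjacent nested bags, it has at most $n$ nodes.

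Choose as $h(v)$ any node containing $v$, and then add to each bag all neighbors of its members. The nodes now containing $v$ are the union of the old subtrees of $v$ and of its neighbors. Each of these meets the old subtree of $v$, so the union is connected. We obtain a neighborhood tree with bags of size at most $\kappa$.

Call a choice of one admissible order per bag *compatible* if adjacent orders match. Step J3 is the semijoin reduction of Yannakakis [1981]. It never deletes a member of a compatible choice. After both passes, every remaining order has a remaining match at every adjacent node, so it extends along the tree to a compatible choice.

Every compatible choice comes from a linear order of $V$. To see this, add the bags one at a time, outward from the root. A new bag meets the earlier ones only inside its parent bag. Two linear orders that agree on their common elements always have a common extension.

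By Theorem A.1, the remaining orders at a node are therefore exactly the restrictions of the topological orders of members of $\mathcal G(p)$. Since $B_{h(v)}$ contains $v$ and all its neighbors, J4 records exactly the parent sets that $v$ has in $\mathcal G(p)$. Its output is the complete pattern.

For the cost, write $K=K(\tau,v)$ and $U\setminus K=\{u_1,\dots,u_r\}$. Statement (1) is equivalent to the statements
$$v\perp\!\!\!\perp u_i\mid(U\cap K)\cup\{u_1,\dots,u_{i-1}\}\qquad(1\le i\le r).$$
Each bag supports at most $\kappa^22^\kappa$ such statements and has at most $\kappa!$ orders. The stated bounds follow. □

## C PROOFS OF THEOREM 2.2 AND COROLLARY 2.3

We first hide a string $s$ in a DAG of large degree, so that each test holds either for every $s$ or for at most one $s$. We then reduce the degree to three.

All distributions in this appendix are finite-valued. We identify $a\perp\!\!\!\perp b\mid C$ with the vanishing of the conditional mutual information $I(a;b\mid C)$, and we abbreviate $C\cup\{a\}$ to $Ca$.

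The *product* of several distributions on the same variables draws them independently and gives each variable the tuple of its values. Conditional mutual information adds over the factors. Hence a statement holds in a product exactly when it holds in every factor, and the same is true of the Markov condition.

**Lemma C.1.** (One linear constraint) Let the variables be tuples of linear forms in a uniform vector over a finite field. Suppose $a\perp\!\!\!\perp b\mid C$, and let $\varphi$ be a nonzero linear form. The statement fails after conditioning on $\varphi=0$ if and only if, before conditioning, $Cab$ determines $\varphi$ and neither $Ca$ nor $Cb$ does.

*Proof.* In units of the logarithm of the field size, the entropy of a set $U$ is the dimension of the span of its forms. Let $\chi(U)=1$ if this span contains $\varphi$, that is, if $U$ determines $\varphi$, and let $\chi(U)=0$ otherwise. Conditioning lowers the entropy of $U$ by $\chi(U)$. The mutual information becomes $\chi(Cab)+\chi(C)-\chi(Ca)-\chi(Cb)$. The claim follows because $\chi$ is monotone. □

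### C.1 AN INSEPARABLE CIRCUIT

A *circuit* is a DAG whose vertices, called *sites*, are inputs $1,\dots,m$ and sums over $\mathbb F_2$ of two distinct earlier sites. Site $u$ computes a linear form $\lambda_u$ of the input. Input $j$ computes the coordinate form $e_j$.

**Lemma C.2.** (Inseparable circuit) For every $m\ge2$ there is a circuit $H$ with $O(m)$ sites such that:

(a) some non-input site $\omega$ is a descendant of every other site;

(b) for every set $C$ of sites, all sites $u$ with $\lambda_u\notin\operatorname{span}\{\lambda_v:v\in C\}$ lie in one component of the moral graph of $H$ with $C$ deleted.

*Proof.* Spielman [1996] constructs asymptotically good binary linear codes with linear-size encoding circuits. Fixing surplus inputs to zero gives, for a constant $\delta>0$ and every $m$, a circuit with $O(m)$ sites and a list of $\ell=O(m)$ output sites such that every nonzero input makes at least $\delta\ell$ entries of the list nonzero.

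Choose $\lceil2\ell/\delta^2\rceil$ ordered pairs of list positions independently and uniformly. For two sets of at least $\delta\ell$ positions, the probability that no pair lies in their product is at most $e^{-2\ell}$. Since $4^\ell e^{-2\ell}<1$, some choice meets every such product. Fix it, and add a sum site for each chosen pair of distinct sites. Then append a running sum of all sites present, and let $\omega$ be its last site. This gives (a).

For (b), let $u$ be such a site and let $K$ be its component. Choose an input on which all sites in $C$ have value $0$ and $u$ has value $1$. Keep the values on $K$ and set all others to $0$. A sum site and its parents form a triangle in the moral graph, so they either lie in $K\cup C$ or avoid $K$. In both cases their equation still holds.

The new values are thus a nonzero run of the circuit, so $K$ contains the sites of at least $\delta\ell$ output positions. If two different components had this property, an added sum site would have a parent in each. Those parents would be adjacent in the moral graph, a contradiction. □

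### C.2 HIDING THE CAUSAL ORDER

Let $H^+$ be $H$ together with vertices $z_1,\dots,z_m$, where $z_j$ has parents $j$ and $\omega$. The *core variables* are the $z_j$ and two *twins* $x_{u,0},x_{u,1}$ for every site $u$.

For $s\in\mathbb F_2^m$, call $x_{u,\alpha}$ *early* if $\alpha=\lambda_u(s)$ and *late* otherwise. Define the DAG $D_s$ as follows. The early twins and the $z_j$ form a copy of $H^+$. The parents of a late twin are its early twin and all the $z_j$. A distribution is *neutral* if it is Markov to every $D_s$.

Let $\mathbb F$ be the field with $2^m$ elements. Take any random vector $Y$ that is Markov to $H^+$, any $\mathbb F$-valued function $\Delta$ of $Y_{z_1},\dots,Y_{z_m}$, and an independent uniform $\rho\in\mathbb F^m$. Put
$$x_{u,\alpha}=(Y_u,\ \lambda_u(\rho)+\alpha\Delta),\qquad z_j=Y_{z_j}.\tag{4}$$
Pairs of labels with a common offset are an idea from the free-XOR garbled circuits of Kolesnikov and Schneider [2008].

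Every distribution (4) is neutral. Indeed, $\rho'=\rho+\Delta s$ is uniform and independent of $Y$, and the early twin at $u$ equals $(Y_u,\lambda_u(\rho'))$. So the early twins and the $z_j$ are Markov to $H^+$. Each late twin is a function of its parents.

Fix a basis $\beta_1,\dots,\beta_m$ of $\mathbb F$ over $\mathbb F_2$. Let $M$ be the instance of (4) with $y$ uniform in $\mathbb F^m$ and
$$Y_u=\lambda_u(y),\qquad Y_{z_j}=y_j,\qquad \Delta=\sigma(y):=\sum_j\beta_jy_j.$$
For $c\in\mathbb F_2$, let $T_{k,c}$ be $M$ conditioned on the vanishing of
$$\varphi_{k,c}=\rho_k+c\,\sigma(y).$$
When $c=s_k$, this only fixes the input $\rho'_k$ to zero, so $T_{k,s_k}$ is Markov to $D_s$.

For each independence statement that some neutral distribution violates, choose one such distribution. Let $F$ be the product of these finitely many choices. Then
$$q_s=F\times T_{1,s_1}\times\dots\times T_{m,s_m}$$
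is Markov to $D_s$.

**Lemma C.3.** (Each test checks at most one string) Let $\mathbf A,\mathbf B,\mathbf C$ be sets of core variables, possibly overlapping. The statement $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ holds in $q_s$ either for every $s$ or for at most one $s$.

*Proof.* The conclusion is preserved by conjunction. By the chain rule, it suffices to treat $a\perp\!\!\!\perp b\mid C$ for single variables $a,b\notin C$. We may assume that this statement holds in every neutral distribution, since otherwise it holds for no $s$. We may also assume that it fails in some $T_{k,c}$, since otherwise it holds for every $s$.

A fair bit at $a$, with constants elsewhere, is neutral, so $a\ne b$. Moreover, $C$ determines neither $a$ nor $b$ in $M$, since it would then do so in $T_{k,c}$.

For a core variable $v$, write $\lambda_v=\lambda_u$ and $Y_v=Y_u$ if $v=x_{u,\alpha}$, and write $\lambda_v=e_j$ if $v=z_j$. For a set $U$ of core variables, define the $\mathbb F_2$-spaces
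$$L(U)=\operatorname{span}\{\lambda_u:x_{u,\alpha}\in U\},\qquad \Lambda(U)=\operatorname{span}\{(\lambda_u,\alpha):x_{u,\alpha}\in U\}.$$
Call $U$ *consistent* if some string makes all its twins early. This is equivalent to $(0,1)\notin\Lambda(U)$. An inconsistent set determines $\Delta$ in every distribution (4).

We use the following fact twice.

(†) *If $v,v'\notin C$ satisfy $\lambda_v,\lambda_{v'}\notin L(C)$, and $Cvv'$ contains some $z_j$, then some binary $Y$ that is Markov to $H^+$ has $I(Y_v;Y_{v'}\mid Y_C)>0$.*

To prove it, regard the variables as vertices of $H^+$. The vertices of $v$ and $v'$ are not among those of $C$. If they coincide, put a fair bit there and constants elsewhere. Otherwise, observe that the smallest ancestral set containing $Cvv'$ includes all of $H$, by Lemma C.2(a). Lemma C.2(b), with the edge $j\to z_j$ added for any endpoint $z_j$, connects the two vertices in its moral graph while avoiding $C$. They are therefore d-connected. Every DAG has a faithful binary Markov distribution [Meek, 1995], and such a distribution proves (†).

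*Step 1: $\lambda_a,\lambda_b\notin L(C)$.* By symmetry, suppose that $\lambda_b\in L(C)$. In $M$, the set $C$ determines $\lambda_b(y)$, so $b$ must be a twin $x_{u,\alpha}$. Also $(\lambda_b,\alpha')\in\Lambda(C)$ for some $\alpha'$, so $C$ determines $\lambda_b(\rho)+\alpha'\Delta$. Since $C$ does not determine $b$, we have $\alpha'\ne\alpha$, and $C$ does not determine $\Delta$. Hence $C$ is consistent and $Cb$ is inconsistent.

If also $\lambda_a\in L(C)$, then $Ca$ is inconsistent for the same reason. Both $Ca$ and $Cb$ determine $\Delta$ while $C$ does not. The statement then fails in the neutral distribution $M$, a contradiction.

So $\lambda_a\notin L(C)$. Choose $j$ such that $C$ does not determine $y_j$ in $M$. Then $z_j\notin C$ and $e_j\notin L(C)$. Take $Y$ from (†) for the pair $a,z_j$, and use (4) with $\Delta=Y_{z_j}$. Let the string $t$ make all twins in $C$ early. Their second coordinates are functions of $\rho+\Delta t$, which is independent of $Y$. Since $Cb$ determines $\Delta$,
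$$I(a;b\mid C)\ge I(Y_a;\Delta\mid C)=I(Y_a;Y_{z_j}\mid Y_C)>0.$$
This distribution is neutral, again a contradiction.

*Step 2: $Cab$ contains no $z_j$.* Otherwise, take $Y$ from (†) for $a,b$. The statement fails in (4) with $\Delta=0$.

*Step 3: $\lambda_a$ and $\lambda_b$ are linearly independent modulo $L(C)$.* Let $Y^\circ$ be the run of $H$ on a uniform binary input, with constant $z_j$. If $\lambda_a+\lambda_b\in L(C)$, then $Y^\circ_C$ determines $Y^\circ_a+Y^\circ_b$ but not $Y^\circ_a$. The statement would fail in (4) with $Y=Y^\circ$ and $\Delta=0$.

*Step 4: at most one string remains.* Call a set $U$ of twins *full* if $\dim L(U)=m$. By Step 3, neither $Ca$ nor $Cb$ is full. In $M$, a full set determines $y$, then $\Delta$, and then $\rho$. For a set $U$ of twins that is not full, we claim that
$$U\text{ determines }\varphi_{j,\gamma}\text{ in }M\iff(e_j,\gamma)\in\Lambda(U).\tag{5}$$

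The implication from right to left is immediate. Conversely, write
$$\varphi_{j,\gamma}=\mu(y)+\lambda(\rho)+\alpha\sigma(y),$$
where $\mu$ and $(\lambda,\alpha)$ lie in the $\mathbb F$-spans of $L(U)$ and $\Lambda(U)$, respectively. Then $\lambda=e_j$ and $\mu=(\gamma-\alpha)\sigma$. Some nonzero binary vector is annihilated by $L(U)$, and $\sigma$ does not annihilate it because the $\beta_i$ are a basis. Hence $\alpha=\gamma$. A binary vector in the $\mathbb F$-span of binary vectors lies in their $\mathbb F_2$-span, which proves (5).

By Lemma C.1 and (5), $Cab$ determines $\varphi_{k,c}$, while $(e_k,c)$ belongs to neither $\Lambda(Ca)$ nor $\Lambda(Cb)$.

Suppose that $(e_k,c)\in\Lambda(Cab)$. Then $e_k\in\lambda_a+\lambda_b+L(C)$, so $e_k$ lies in $L(Cab)$ but, by Step 3, in neither $L(Ca)$ nor $L(Cb)$. By Lemma C.1, fixing input $k$ of $Y^\circ$ to zero makes $Y^\circ_a$ and $Y^\circ_b$ dependent given $Y^\circ_C$. The resulting vector is still Markov to $H^+$, so (4) with $\Delta=0$ gives a neutral violation. Therefore $(e_k,c)\notin\Lambda(Cab)$.

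It follows from (5) that $Cab$ is full. It is also consistent, since otherwise $\Lambda(Cab)$ would contain every pair. Thus a unique string $t$ makes all of $Cab$ early.

Now suppose the statement holds in $q_s$. For every $j$, it holds in $T_{j,s_j}$, and $Cab$ determines $\varphi_{j,s_j}$ in $M$. Lemma C.1 and (5) give
$$(e_j,s_j)\in\Lambda(Ca)\cup\Lambda(Cb)\subseteq\Lambda(Cab).$$
Hence $s_j=t_j$ for every $j$. □

### C.3 REDUCING THE DEGREE TO THREE

Write $\zeta_1=z_1$, and add variables $\zeta_j=(\zeta_{j-1},z_j)$ for $2\le j\le m$. In $D_s$, give $\zeta_j$ the parents $\zeta_{j-1},z_j$, and let each late twin use $\zeta_m$ in place of all the $z_j$. Then $q_s$ remains Markov to $D_s$. Every variable now has either no parents or one of the following *candidate pairs* as its parents.

| Variable | Candidate pairs |
|---|---|
| every twin $x_{u,\alpha}$ | $\{x_{u,1+\alpha},\zeta_m\}$ |
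| $x_{u,\alpha}$, where $u$ is the sum of sites $v,v'$ | also $\{x_{v,\gamma},x_{v',\alpha+\gamma}\}$ for $\gamma\in\mathbb F_2$ |
| $z_j$ | $\{x_{j,\alpha},x_{\omega,\gamma}\}$ for $\alpha,\gamma\in\mathbb F_2$ |
| $\zeta_j$, $j\ge2$ | $\{\zeta_{j-1},z_j\}$ |

We construct $S$ as follows. For each candidate pair $\{v',v''\}$ of a variable $v$, create a *gate* vertex with three new neighbors. These are two *input ports*, belonging to $v'$ and $v''$, and one *output port*, belonging to $v$. Join all ports belonging to a variable into a path, called its *wire*. The graph $S$ has $O(m)$ vertices and maximum degree three, and it does not depend on $s$.

Call a gate *selected* if its pair is the parent set of its variable in $D_s$. Define the orientation $G_s$ by three rules:

- Input ports point to their gates.
- A selected gate points to its output port. Every other output port points to its gate.
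- Each wire is directed away from a starting port. This is the output port of its variable's selected gate, or an end of the wire if there is no such gate.

Take the variables in a topological order of $D_s$. For each, list its selected gate, if any, and then its wire outward from the starting port. List the unselected gates last. This is a topological order of $G_s$.

Let $p_s$ be the product of the following distributions, in which all unmentioned vertices are constant:

1. Draw from $q_s$. Give each port the value of its variable and each gate the pair of values at its input ports.
2. For each edge of $S$, put one shared fair bit at its two endpoints.
3. For each gate, put independent fair bits at its input ports and their sum modulo two at the gate.

In the first factor, every vertex other than a starting port is a function of its parents. The parent of the starting port of $v$, if there is one, holds exactly the parents of $v$ in $D_s$. All earlier vertices are functions of variables preceding $v$. So this factor satisfies the ordered Markov condition for $G_s$. The other factors are Markov to $G_s$ because it contains each edge of $S$ and directs input ports into gates.

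Thus $p_s$ is Markov to $G_s$. The shared bits make adjacent vertices dependent given any set of other vertices, so $p_s$ is adjacency faithful to $G_s$.

In the first factor, every vertex holds a tuple of core variables, and the other factors do not depend on $s$. Lemma C.3 therefore gives:

(∗) *Every test on the vertices of $S$ holds in $p_s$ either for every $s$ or for at most one $s$.*

For an input $k$, the twin $x_{k,\alpha}$ has exactly one candidate pair. Let $f_{k,\alpha}$ be the edge between the corresponding gate and its output port. In $G_s$, this edge points into the wire exactly when $\alpha\ne s_k$.

**Lemma C.4.** (The answer reveals the string) In every $G\in\mathcal G(p_s)$ and for every input $k$, the wire of $x_{k,s_k}$ contains a parentless vertex, the wire of $x_{k,1+s_k}$ does not, and $f_{k,1+s_k}$ points into its wire.

*Proof.* Fix a topological order of $G$. Every factor of $p_s$ is Markov to $G$.

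Consider the parity factor of a gate. The last of its three nonconstant vertices is determined by the other two, but is independent of any set that omits one of them. Both must therefore be its parents. The input ports are nonadjacent, so the last vertex is the gate. Hence input ports point to gates in $G$.

For an input $j$, consider the earliest vertex on the two wires of $x_{j,0}$ and $x_{j,1}$. Its wire neighbors come later. Its gate has an input port on one of these two wires, so the gate also comes later. This vertex is therefore parentless.

Suppose the wire of $x_{k,1+s_k}$ contained a parentless vertex. It would be independent of the set of parentless vertices just found for $j\ne k$. In the factor $T_{k,s_k}$, however, it holds $(y_k,\sigma(y))$, while that set determines every $y_j$ with $j\ne k$. Both sides determine the nonconstant quantity $\sum_{j\ne k}\beta_jy_j$, a contradiction.

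So the parentless vertex for $k$ lies on the wire of $x_{k,s_k}$. The earliest vertex on the other wire has a parent, and the edge from that parent can only be $f_{k,1+s_k}$. □

In particular, the complete pattern of $p_s$ determines $s$, and so does any single member of $\mathcal G(p_s)$.

### C.4 COUNTING THE TESTS

*Proof of Theorem 2.2.* Since $S$ has $O(m)$ vertices, we can take $m\ge\varepsilon n$ and pad with isolated constant variables to reach $n$ vertices.

Fix the random choices of the algorithm. Run it for at most $Q$ tests, answering "independent" exactly when the test holds for every $s$. By (∗), each answer is wrong for at most one $s$. This run is therefore the actual run for all but at most $Q$ strings. By Lemma C.4, its output is correct for at most one string. The algorithm thus succeeds on at most $Q+1$ strings. Averaging over its random choices proves (i).

If $Q<2^{m-1}$, the same run is the actual run for more than half of all strings. Among these, each coordinate takes both values, so each edge $f_{k,\alpha}$ occurs in both directions among the true DAGs $G_s$. A sound algorithm must leave all these edges undirected. By Lemma C.4, at least $m$ of them are directed in each complete pattern. This proves (ii). □

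*Proof of Corollary 2.3.* The upper bound is Theorem 2.1. For the lower bound, take $r=\lfloor n/w\rfloor$ disjoint, independent copies of the construction on $w$ vertices, each with its own string of length $m\ge\varepsilon w$, and pad to $n$ vertices. The treewidth is less than $w$. A test holds exactly when its restriction to every copy holds, and the complete pattern determines all $r$ strings.

Maintain a set of surviving strings for each copy, initially $\{0,1\}^m$. Answer "independent" if the test holds for all surviving choices. Otherwise, choose a copy in which it fails for some surviving string. By (∗), it holds in that copy for at most one string. Delete that string, if present, and answer "dependent".

Every set stays nonempty, and every surviving choice agrees with all answers given. A complete algorithm cannot stop until every set is a singleton. It therefore makes at least $r(2^m-1)=n2^{\Omega(w)}$ tests. □

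## D ALGORITHMS

**Algorithm 1** JCPC

**Step 1.** Obtain the skeleton $S$ by the adjacency search of CPC [Ramsey et al., 2006].

**Step 2.** Compute a tree decomposition of $S$, choose home nodes, and enlarge each bag by the neighbors of its members (J1).

**Step 3.** Query every statement $u\perp\!\!\!\perp v\mid Z$ whose variables lie in one bag. List the admissible orders (J2).

**Step 4.** Remove unmatched orders in one upward and one downward pass (J3).

**Step 5.** Read the possible parent sets at the home nodes and return the complete pattern (J4).
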